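\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathsf D}
\newcommand{\rG}{{\rho_{\mathrm G}}}
\newcommand{\rJ}{{\rho_{\mathrm J}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{The Complexity of Polynomial Operator Learning for Burgers' Equation:\\
Spectral versus Multiwavelet Encodings}
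\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many tensor-product polynomials are needed to approximate the fixed-time solution operator of the one-dimensional Burgers' equation to accuracy $\epsilon$ in the Bochner norm. This number $N$ governs the sample complexity of optimally weighted least squares. The initial data have independent Gaussian or symmetric Jacobi sine coefficients with variances of order $j^{-2s}$, for an integer $s\ge1$. If the polynomial variables are these coefficients, which are the principal components of the input, we show that $\log N\asymp\epsilon^{-2/(s+1)}$ for viscosities $\nu\le\epsilon^2$, even with the best index set. We then show that this exponential cost comes from the encoding of the input. In multiwavelet coordinates, one explicit index set with $\log N=O(\log^2(1/\epsilon))$ achieves accuracy $\epsilon$ for every $\nu\ge0$, so least squares learns the operator, shocks included, from quasi-polynomially many samples. Finally, for the Gaussian measure and $\nu\le\epsilon$, we prove that the order $\log^2(1/\epsilon)$ cannot be improved by any linear encoding with independent coordinates.
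\end{abstract}

\section{Introduction}

Polynomial methods are among the few approaches to operator learning whose data requirements are well understood. Building on \cite{CM17}, Turnage, Lowery, Jakeman, Morrow, Narayan and Shankar \cite{T25} showed that weighted least squares computes a near-best approximation with $N$ scalar polynomial features from $O(N\log N)$ samples, whatever the output dimension. Their theory leaves open how large $N$ must be. In their experiments on Burgers' equation the error grows as the viscosity falls, and they identify the approximation space as the main limit on accuracy. Difficulties with Hermite expansions for nonlinear flows were noticed as early as \cite{OB67}.

Existing theory does not determine $N$ for this problem. Holomorphic operators admit algebraic rates \cite{CD15}, but the available domain of holomorphy shrinks with the viscosity. Over whole balls of Lipschitz or Sobolev operators the rates are subalgebraic \cite{KLM24,AGM24,AGM26}, and for Gaussian Sobolev balls Hermite polynomials in the principal components are optimal \cite{AGM24}; see \cite{BFN26} for a survey. Such worst-case results give no lower bound for an individual PDE. The lower bounds for shocks in \cite{LMHM23} are algebraic and concern the output basis, while the upper bounds in \cite{Sch26} concern neural networks. The closest work is \cite{BCDM17,BCM18}, where localized expansions of a Gaussian coefficient yield better algebraic upper bounds for elliptic equations than the Karhunen--Lo\`eve expansion does.

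We work with the Burgers' benchmark of \cite{T25}: the unit interval, homogeneous Dirichlet conditions and a fixed final time. The input has independent Jacobi or Gaussian sine coefficients with variances of order $j^{-2s}$, where $s\ge1$ is an integer. The benchmark itself is the Jacobi case with $s=1$. For small $\epsilon$ our results are as follows.
\begin{itemize}
\item In the sine coordinates, the best index set has size $\exp(\Theta(\epsilon^{-2/(s+1)}))$ when $\nu\le\epsilon^2$, and a weighted hyperbolic cross attains this order. For larger $\nu\le1$ we determine $\log N$ up to logarithmic terms.
\item In multiwavelet coordinates, a single index set of size $\exp(O(\log^2(1/\epsilon)))$ suffices for all $\nu\ge0$ and for both measures. Weighted least squares needs a number of samples of the same form.
\item For the Gaussian measure and $\nu\le\epsilon$, every linear encoding with independent coordinates needs $\exp(\Omega(\log^2(1/\epsilon)))$ polynomials. Multiwavelets are therefore optimal in order, and no such encoding has an algebraic rate uniformly in $\nu$.
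\end{itemize}
Thus adaptive enrichment of the index set cannot remove the exponential cost, whereas a change of input coordinates does. To our knowledge, this is the first exponential separation between two encodings of the same PDE solution operator and input measure.

The proofs borrow several ideas. We treat the squared polynomial coefficients as a measure on multi-indices, as in the theory of noise sensitivity \cite{BKS99}, and we adapt the fact that shallow decision trees have low degree \cite{OD14}. That a Brownian path has few near-minimizers at each scale was exploited in \cite{GVM18}; we need a joint exponential moment over all scales, with arbitrary drift, and derive it from local nondeterminism \cite{Ber73}. Viscosity is removed by the Gumbel-max identity \cite{MTM14}. The bound for arbitrary encodings uses an analogue of a sparsity theorem of Kashin \cite{Kas02}, which we prove with the uncertainty principle of \cite{DS89}.

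Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the main results. Section~\ref{sec:construct} constructs the approximation spaces. The longer proofs are in Appendix~\ref{app}.

\section{The Operator Approximation Problem}\label{sec:problem}

Fix $T>0$ and an integer $s\ge1$, and let $\mathcal X=\Y=L^2(0,1)$. The letters $c,C$ denote positive constants that depend only on $s$ and $T$ and may change between occurrences. For $\nu>0$ let $K_\nu(f)=u(\cdot,T)$, where
\begin{equation}
u_t+uu_x=\nu u_{xx}\ \text{ on }(0,1),\qquad u(0,t)=u(1,t)=0,\qquad u(\cdot,0)=f .
\end{equation}
The entropy solution operator is $K_0=\lim_{\nu\to0}K_\nu$.

Write $f=\sum_{j\ge1}\hat f_j\sqrt2\sin(j\pi x)$ and set $\alpha_j=j^{2s}$. We consider two approximation measures under which the $\hat f_j$ are independent. Under $\rJ$ the density of $\hat f_j$ is proportional to $(1-t^2)_+^{\alpha_j}$, and under $\rG$ it is proportional to $e^{-\alpha_jt^2}$. For $s=1$, $\rJ$ is the measure used for Burgers' equation in \cite{T25}, and $\rG$ is the law of a multiple of the Brownian bridge. We have $(1-t^2)_+^\alpha\le e^{-\alpha t^2}$ and
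$\int(1-t^2)^\alpha_+dt=\sqrt\pi\,\Gamma(\alpha+1)/\Gamma(\alpha+\frac32)\ge\sqrt{\pi/(\alpha+1)}$.
Hence
\begin{equation}\label{eq:dom}
\rJ\le\prod_{j\ge1}(1+\alpha_j^{-1})^{1/2}\,\rG\le2\rG .
\end{equation}

The Cameron--Martin space $\Hc$ of $\rG$ contains $H^s_0(0,1)$ and has norm
\[
\norm f_\Hc^2=2\sum_j j^{2s}\hat f_j^2=2\pi^{-2s}\norm{f^{(s)}}_{L^2}^2 .
\]
An \emph{encoding} is an orthonormal basis $e=(e_j)$ of $\Hc$. It represents the input as $f=\sum_jg_je_j$, where the coordinates $g_j$ are independent standard normal variables under $\rG$. Up to scaling, every sequence of $\rG$-independent linear functionals that determines $f$ arises in this way. The \emph{spectral encoding} is $e_j=j^{-s}\sin(j\pi x)$. Its coordinates are the principal components of $f$, and they are also independent under $\rJ$.

For a finitely supported multi-index $\lambda$ let $p_\lambda(f)=\prod_jp_{\lambda_j}(g_j)$. Each factor is the orthonormal polynomial of degree $\lambda_j$ for the law of $g_j$. Under $\rG$ these are Hermite polynomials, and under $\rJ$ with the spectral encoding they are Jacobi polynomials. In both cases the $p_\lambda$ form an orthonormal basis of $L^2_\rho(\mathcal X;\R)$. As in \cite{T25}, a finite set $\Lambda\ne\emptyset$ defines the block-separable space
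\[
V_\Lambda=\Y\otimes\mathrm{span}\{p_\lambda:\lambda\in\Lambda\}.
\]
The quantity we study is
\begin{equation}\label{eq:N}
N_{\rho,e}(\epsilon,\nu)=\min\Big\{|\Lambda|:\ \inf_{A\in V_\Lambda}\norm{K_\nu-A}_{L^2_\rho(\mathcal X;\Y)}\le\epsilon\Big\}.
\end{equation}
The set $\Lambda$ may depend on $K_\nu$, and the output is not truncated. Lower bounds on \eqref{eq:N} therefore apply to every adaptive choice of index set and every output basis. Table~\ref{tab:notation} collects the main notation.

\begin{table}[htb]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
$\rJ,\ \rG,\ \Hc$ & Section~\ref{sec:problem} & Jacobi and Gaussian measures, Cameron--Martin space\\
$N_{\rho,e}(\epsilon,\nu)$ & \eqref{eq:N} & Number of polynomials needed for accuracy $\epsilon$\\
$U_f,\ a_j$ & Section~\ref{sec:construct} & Primitive of $f$, and the amplitude $\norm{U_{e_j}}_\infty$\\
$\pi_{x,f},\ \bar y(x,f)$ & \eqref{eq:CH} & Cole--Hopf measure and its mean\\
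$I(j),\ \tau$ & \eqref{eq:local} & Interval of a multiwavelet coordinate, and $s+\frac12$\\
$\Q,\ \Q_\Phi$ & \eqref{eq:Q} & Coefficient measures of $K_\nu$ and of $\Phi$\\
$\D$ & \eqref{eq:D} & Mixed difference under resampling\\
\bottomrule
\end{tabular}
\caption{Main notation.}\label{tab:notation}
\end{table}

\section{Complexity Theory}\label{sec:main}

\subsection{The Spectral Encoding}

\begin{thm}[Complexity in Principal Components]\label{thm:spec}
Let $e$ be the spectral encoding, $\rho\in\{\rJ,\rG\}$, $\nu\in[0,1]$ and $\epsilon\in(0,\frac12]$. Then
\begin{equation}\label{eq:spec-up}
\log N_{\rho,e}(\epsilon,\nu)\le C\Big(\frac{\log(1+\nu/\epsilon^2)}{\nu}\Big)^{1/(s+1)}+C\log\frac1\epsilon ,
\end{equation}
where the quotient is read as $\epsilon^{-2}$ when $\nu=0$. If $\epsilon^2+\nu\le c$, then
\begin{equation}\label{eq:spec-low}
\log N_{\rho,e}(\epsilon,\nu)\ge c\,(\epsilon^2+\nu)^{-1/(s+1)} .
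\end{equation}
\end{thm}

The two bounds are proved in Appendices~\ref{app:spec-up} and~\ref{app:spec-low}. They match when $\nu\le\epsilon^2$. For $s=1$, the best $N$-term error is of order $1/\log N$ until $\log N$ reaches the order $\nu^{-1/2}$. For each fixed $\nu>0$, \eqref{eq:spec-up} gives an algebraic rate as $\epsilon\to0$.

\subsection{Optimal Encodings}

\begin{thm}[Quasi-Polynomial Complexity, Uniformly in the Viscosity]\label{thm:wave}
For the multiwavelet encoding of Section~\ref{sec:wave} there are index sets $\Lambda_L$, $L\ge1$, depending only on $s$ and $L$, such that $\log|\Lambda_L|\le CL^2$ and
\[
\inf_{A\in V_{\Lambda_L}}\norm{K_\nu-A}^2_{L^2_\rG(\mathcal X;\Y)}\le C\,2^{-L/2}\qquad\text{for every }\nu\ge0 .
\]
By \eqref{eq:dom}, the same space satisfies the same bound in $L^2_\rJ(\mathcal X;\Y)$.
\end{thm}

See Appendix~\ref{app:wave} for the proof. The next result, proved in Appendix~\ref{app:all}, shows that the square in the exponent is necessary.

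\begin{thm}[A Lower Bound for Every Encoding]\label{thm:all}
If $\epsilon>0$, $\nu\ge0$ and $\epsilon+\nu\le c$, then every encoding $e$ satisfies
\[
\log N_{\rG,e}(\epsilon,\nu)\ge c\log^2\frac1{\epsilon+\nu}.
\]
In particular, $\min_e\log N_{\rG,e}(\epsilon,\nu)\asymp\log^2(1/\epsilon)$ for $0\le\nu\le\epsilon\le c$.
\end{thm}

\subsection{Sample Complexity}

Let $N=|\Lambda_L|$. Draw $f^1,\dots,f^M$ independently from the optimal measure $d\mu=N^{-1}\sum_{\lambda\in\Lambda_L}p_\lambda^2\,d\rG$, and observe $K_\nu(f^i)+\eta(f^i)$, where $\eta$ is a bounded deterministic solver error. Let $\tilde K$ be the least-squares fit in $V_{\Lambda_L}$ with weights $d\rG/d\mu$ if the $N\times N$ weighted Gram matrix is within $\frac12$ of the identity, and let $\tilde K=0$ otherwise.

\begin{cor}[Learning at Unknown Viscosity]
Let $\epsilon\in(0,\frac12]$, $L=\lceil4\log_2(1/\epsilon)\rceil$ and $M=\lceil7N\log(2N/\epsilon^2)\rceil$. Then $M\le\exp(C\log^2(1/\epsilon))$, and for every $\nu\ge0$ and $\rho\in\{\rJ,\rG\}$,
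\[
\E\norm{K_\nu-\tilde K}_{L^2_\rho}^2\le C\big(\epsilon^2+\norm\eta_{L^2_\rG}^2\big).
\]
\end{cor}
\begin{proof}
For a scalar target $k$ with best approximation error $\epsilon_k$ and noise $\eta_k$, \cite[Theorem~3.4]{T25} with $\delta=\frac12$ bounds the expected squared $L^2_\rG$ error of this estimator by $3\epsilon_k^2+10\norm{\eta_k}^2+\epsilon^2\norm k^2$. The estimator acts separately on each coordinate of an orthonormal basis of $\Y$. Sum over these coordinates and use Theorem~\ref{thm:wave}, \eqref{eq:bounded} and \eqref{eq:dom}.
\end{proof}

By comparison, the Gram matrix is singular when $M<|\Lambda|$. A well-posed least-squares fit in the spectral encoding therefore needs $M\ge\exp(c\,\epsilon^{-2/(s+1)})$ samples to reach a small error $\epsilon$ when $\nu\le\epsilon^2$.

\section{Basis Construction and Index Sets}\label{sec:construct}

Let $U_f(y)=\int_0^yf$, extended to an even $2$-periodic function, and let $a_j=\norm{U_{e_j}}_\infty$. For $\nu>0$ the Cole--Hopf formula \cite{Hopf50} reads
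\begin{equation}\label{eq:CH}
K_\nu(f)(x)=\frac{x-\bar y(x,f)}T,\quad \bar y(x,f)=\int_\R y\,d\pi_{x,f},\quad
d\pi_{x,f}\propto e^{-F_{x,f}(y)/2\nu}dy,
\end{equation}
where $F_{x,f}(y)=U_f(y)+(x-y)^2/2T$. As $\nu\to0$, the measure concentrates on the minimizers of $F_{x,f}$. A shock is a point $x$ with two minimizers $y_-<y_+$. Near a shock, the output responds to a perturbation $v$ of the input like a step function of $\int_{y_-}^{y_+}v$. This functional has algebraically decaying coefficients in the spectral encoding. In the multiwavelet encoding it has a bounded number of nonzero coefficients per scale.

\subsection{Spectral Index Sets}

The bound \eqref{eq:spec-up} is attained, for a suitable integer $n$, by the weighted hyperbolic cross
\begin{equation}\label{eq:HC}
\Lambda^{\mathrm{HC}}_n=\Big\{\lambda:\ \prod_j(1+w_j\lambda_j)\le e^{(2s+2)n}\Big\},\qquad w_j=(j/n)^{2s+2}.
\end{equation}

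\subsection{The Multiwavelet Encoding}\label{sec:wave}

The dyadic intervals of level $l\ge0$ partition $[0,1]$ into $2^l$ equal parts. For each dyadic interval $I$, consider the functions supported on $I$ that are polynomials of degree at most $s$ on each half of $I$ and are orthogonal to all polynomials of degree at most $s$. Choose an $L^2$-orthonormal basis of this $(s+1)$-dimensional space. These are Alpert's multiwavelets \cite{Alp93}. They are mutually orthogonal, and together with the polynomials of degree at most $s$ they span $L^2(0,1)$.

Let the $e_j$ be their $s$-fold primitives, multiplied by $\pi^s/\sqrt2$. By the vanishing moments, both $e_j$ and $U_{e_j}$ vanish on $[0,1]$ outside the associated interval $I(j)$. These $e_j$ are orthonormal in $\Hc$, and their orthogonal complement consists of polynomials of degree at most $2s$. We complete the basis and set $I(j)=[0,1]$ for the added elements. With $\tau=s+\frac12$,
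\begin{equation}\label{eq:local}
U_{e_j}=0\ \text{ on }[0,1]\setminus I(j),\qquad a_j\le C|I(j)|^\tau,\qquad \#\{j:I(j)=I\}\le3s+2 .
\end{equation}
The level of $j$ is the level of $I(j)$. For $s=1$, each coordinate $g_j$ is a linear combination of the values of $f$ at the endpoints and midpoint of $I(j)$ and its integrals over the two halves.

The index sets in Theorem~\ref{thm:wave} are
\begin{equation}\label{eq:LL}
\Lambda_L=\big\{\lambda:\ \lambda_j=0\text{ on levels above }L,\ \ \max_j\lambda_j\le2^L,\ \ |\supp\lambda|\le k_0L\big\},
\end{equation}
where $k_0$ depends only on $s$. The optimal measure $\mu$ is a mixture of product measures, so the sampling procedure of \cite{T25} applies.

\subsection{Interaction Order}

The last constraint in \eqref{eq:LL} is the essential one: although about $2^L$ variables are retained, only $O(L)$ of them need to appear in any one term. For a scalar or $\Y$-valued function $\Phi=\sum_\lambda c_\lambda p_\lambda$, define the finite \emph{coefficient measure}
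\begin{equation}\label{eq:Q}
\Q_\Phi(\{\lambda\})=\norm{c_\lambda}^2,
\end{equation}
and write $\Q_\Phi[\,\cdot\,]$ for integration against it. Let $S_L(\lambda)$ be the set of $j\in\supp\lambda$ of level at most $L$.

\begin{thm}[Functions of a Minimizer Have Low Interaction Order]\label{thm:argmin}
Let $Y\subset[0,1]$ be finite and nonempty, and let $\kappa:Y\to\R$ and $h:Y\to[-1,1]$ be arbitrary. Let $\Phi(f)$ be the value of $h$ at the leftmost minimizer of $U_f+\kappa$ on $Y$. Under $\rG$, in the multiwavelet encoding,
\[
\Q_\Phi\big[(1+\theta)^{|S_L(\lambda)|}\big]\le C^L\qquad(L\ge1),
\]
where $\theta>0$ and $C$ depend only on $s$.
\end{thm}

See Appendix~\ref{app:argmin} for the proof. The uniformity in $\kappa$ is what makes Theorem~\ref{thm:wave} uniform in $\nu$.

\section{Conclusion}

For the input measures studied here, the cost of polynomial operator learning for Burgers' equation at small viscosity is decided by the input encoding. It is exponential in principal components and quasi-polynomial in multiwavelet coordinates. For Gaussian inputs, no linear encoding with independent coordinates improves the order of $\log N$ further.

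The results are asymptotic, and we have not estimated the constants or run experiments. The lower bounds concern spans of tensor-product polynomials and do not apply to neural networks. When $\nu\gg\epsilon^2$, a logarithmic gap remains between \eqref{eq:spec-up} and \eqref{eq:spec-low}. The proofs rely on the variational structure in \eqref{eq:CH}, and systems of conservation laws and higher space dimensions remain open.

\appendix
\section{Technical Results}\label{app}

\subsection{Preliminaries}

Write $\Q=\Q_{K_\nu}$, so that the squared distance from $K_\nu$ to $V_\Lambda$ is $\Q(\Lambda^c)$.

Differentiating \eqref{eq:CH} gives $\partial_x\bar y=\Var_{\pi_{x,f}}(y)/(2\nu T)\ge0$. By symmetry, $\bar y(0,f)=0$ and $\bar y(1,f)=1$. Hence, on $[0,1]$,
\begin{equation}\label{eq:bounded}
0\le\bar y\le1,\qquad |K_\nu(f)|\le1/T,\qquad\int_0^1\Var_{\pi_{x,f}}(y)\,dx=2\nu T .
\end{equation}
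For each $f$ we have $K_\nu(f)\to K_0(f)$ almost everywhere \cite{Hopf50}, so $K_\nu\to K_0$ in $L^2_\rho(\mathcal X;\Y)$. Bounds on $\Q(\Lambda^c)$ that hold for all small $\nu>0$ therefore hold for $\nu=0$. We assume $\nu>0$ from now on.

\begin{lem}[Continuity and Derivatives]\label{lem:reg}
For all $f,f',v_1,\dots,v_k\in\mathcal X$ and $k\ge1$,
\[
\norm{K_\nu(f)-K_\nu(f')}_\Y^2\le\frac2T\norm{U_{f-f'}}_\infty,\qquad
\norm{\partial_{v_1}\cdots\partial_{v_k}K_\nu(f)}_\Y^2\le\frac{2\nu}T\Big(\frac{2k}\nu\Big)^{2k}\prod_i\norm{U_{v_i}}_\infty^2 .
\]
\end{lem}
\begin{proof}
We have $K_\nu(f)=\partial_xE_f$ for $E_f(x)=-2\nu\log\int e^{-F_{x,f}/2\nu}dy$, and $\norm{E_f-E_{f'}}_\infty\le\norm{U_{f-f'}}_\infty$. The difference $K_\nu(f)-K_\nu(f')$ vanishes at $0$ and $1$ and has total variation at most $2/T$. Integration by parts gives the first bound.

If $v$ is complex-valued and $\norm{U_v}_\infty\le\nu/2$, then $|e^{-U_v/2\nu}-1|\le\frac12$. Therefore
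\[
\bar y(x,f+v)-\bar y(x,f)=\frac{\int(y-\bar y(x,f))(e^{-U_v/2\nu}-1)\,d\pi_{x,f}}{\int e^{-U_v/2\nu}\,d\pi_{x,f}}
\]
is holomorphic in $v$, with squared modulus at most $\Var_{\pi_{x,f}}(y)$. By \eqref{eq:bounded}, $\norm{K_\nu(f+v)-K_\nu(f)}_\Y^2\le2\nu/T$. Cauchy's estimate on the polydisc with radii $\nu/(2k\norm{U_{v_i}}_\infty)$ gives the second bound.
\end{proof}

\paragraph{Resampling.}
Let $(g_j,g_j')$ be exchangeable pairs, independent over $j$, with transition operators $\mathsf R_j$. Let $A_1,\dots,A_m$ be disjoint finite sets of coordinates. For $\omega\in\{0,1\}^m$, let $f^\omega$ be the input in which $g_j$ is replaced by $g'_j$ for all $j\in A_i$ with $\omega_i=1$. Expanding the square shows that
\begin{equation}\label{eq:D}
\D\Phi:=\sum_\omega(-1)^{|\omega|}\Phi(f^\omega)\quad\text{satisfies}\quad
\E\norm{\D\Phi}^2=2^m\Big\langle\Phi,\prod_{i=1}^m\Big(\mathrm{Id}-\prod_{j\in A_i}\mathsf R_j\Big)\Phi\Big\rangle_{L^2_\rho}.
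\end{equation}
For independent copies, $\mathsf R_jp_k=0$ when $k\ge1$. For jointly Gaussian pairs with correlation $1-t$, $\mathsf R_jp_k=(1-t)^kp_k$ and $\E|g_j-g_j'|\le\sqrt{2t}$. Taking one coordinate and $t=1/k$, Lemma~\ref{lem:reg} gives, under $\rG$ and for any encoding,
\begin{equation}\label{eq:tail}
\Q(\lambda_j\ge k)\le Ca_jk^{-1/2}\qquad\text{for real }k\ge1 .
\end{equation}
Independent copies give the case $k=1$ under $\rJ$ as well, since $\E g_j^2\le1$. In the spectral encoding, $U_{e_j}(y)=(1-\cos j\pi y)/(\pi j^{s+1})$ and $a_j\le j^{-s-1}$.

\begin{lem}[Size of One Coefficient]\label{lem:coef}
Under $\rG$ with any encoding, and under $\rJ$ with the spectral encoding, $\Q(\{\lambda\})\le T^{-2}e^{-c|\supp\lambda|}$. Under $\rG$ we also have $\Q(\{\lambda\})\le T^{-2}\prod_j(1+\lambda_j)^{-c}$.
\end{lem}
\begin{proof}
By \eqref{eq:bounded}, $\norm{c_\lambda}\le T^{-1}\prod_j\norm{p_{\lambda_j}}_1$, where univariate norms refer to the law of the coordinate. The recurrence $tp_k=b_{k+1}p_{k+1}+b_kp_{k-1}$ has $b_k^2=k$ in the Hermite case. In the Jacobi case, up to scaling, $b_k^2=k(k+2\alpha)/(4(k+\alpha)^2-1)$ with $\alpha\ge1$. In both cases $b_k\le b_{k+1}\le2b_k$ for $k\ge1$. Applying the recurrence twice bounds $\norm{t^2p_k}_2$ and $\norm{t^2}_2$ by $16b_{k+1}^2$. For $k\ge1$ it follows that
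\[
b_{k+1}^2\le b_{k+1}^2+b_k^2-b_1^2=\E\big[t^2(|p_k|+1)(|p_k|-1)\big]\le32\,b_{k+1}^2\,(2-2\norm{p_k}_1)^{1/2}.
\]
So $\norm{p_k}_1\le1-2^{-11}$, which proves the first claim. Orthonormal Hermite polynomials also satisfy $\norm{p_k}_1\le Ck^{-1/4}$ \cite{LC02}. The two bounds together give $\norm{p_k}_1\le(1+k)^{-c}$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:spec}}\label{app:spec-up}

The set $\Lambda=\Lambda_n^{\mathrm{HC}}$ is downward closed, so $V_\Lambda$ is the same for both measures. By \eqref{eq:dom} it suffices to treat $\rG$. First,
\[
|\Lambda|\le e^{(4s+4)n}\prod_j\sum_{k\ge0}(1+w_jk)^{-2}\le e^{(4s+4)n}\prod_j(1+w_j^{-1})\le e^{Cn}.
\]

\emph{The case $\nu\le\epsilon^2$.} For $\beta\in\{\frac12,\frac18\}$, \eqref{eq:tail} gives
\[
\Q[\log(1+w_j\lambda_j)]\le Ca_j\int_0^\infty\frac{w_jk^{-\beta}}{1+w_jk}\,dk\le Ca_jw_j^\beta .
\]
Use $\beta=\frac12$ for $j\le n$ and $\beta=\frac18$ for $j>n$. The sum over $j$ is at most $Cn^{-s}$, so Markov's inequality yields $\Q(\Lambda^c)\le Cn^{-s-1}$. The choice $n=\lceil C\epsilon^{-2/(s+1)}\rceil$ proves \eqref{eq:spec-up} in this case.

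\emph{The case $\nu>\epsilon^2$.} Let $\beta_j=\min(w_j,j/n)$, so that $\sum_j\beta_ja_j^2\le2n^{-2s-1}$. Since $1+w_j\lambda_j\le(1+\beta_j)^{(2s+2)\lambda_j}$, the polynomial
\[
G_\lambda(t)=\prod_j(1+t\beta_j)^{\lambda_j}=:\sum_{k\ge0}t^kB_k(\lambda)
\]
satisfies $G_\lambda(1)>e^n$ for $\lambda\notin\Lambda$. Hermite polynomials obey $p_k'=\sqrt k\,p_{k-1}$. Hence $\Q\big[\binom\lambda\gamma\big]=\norm{\partial^\gamma K_\nu}^2/\gamma!$ for every multi-index $\gamma$, and Lemma~\ref{lem:reg} gives, for $k\ge1$,
\[
\Q[B_k]\le\frac{2\nu}T\Big(\frac{2k}\nu\Big)^{2k}\frac{(2n^{-2s-1})^k}{k!}\le\frac{2\nu}T\Big(\frac{8ek}{\nu^2n^{2s+1}}\Big)^k .
\]
Let $q$ be an integer with $4\le q\le\min(n,\nu n^{s+1}/8)$. Put $t=q/n$ and $Z=\sum_{k=1}^qt^kB_k$. Then $\Q[Z]\le\frac{2\nu}T\sum_{k\ge1}(e/8)^k\le2\nu/T$.

If $\lambda\notin\Lambda$, then $G_\lambda(t)\ge G_\lambda(1)^t\ge e^q$, so $G_\lambda(t')=e^{q/2}$ for some $t'\in(0,t]$. The probability distribution $k\mapsto(t')^kB_ke^{-q/2}$ has mean
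\[
\sum_j\frac{\lambda_jt'\beta_j}{1+t'\beta_j}\le\log G_\lambda(t')=q/2 .
\]
At least half of its mass lies on $k\le q$. Thus $Z\ge\frac12e^{q/2}-1\ge\frac14e^{q/2}$, and $\Q(\Lambda^c)\le8\nu e^{-q/2}/T$. Taking $q=\lceil C\log(1+\nu/\epsilon^2)\rceil$ and $n=\max(q,\lceil(8q/\nu)^{1/(s+1)}\rceil)$ proves \eqref{eq:spec-up}.\qed

\subsection{Proof of Theorem~\ref{thm:argmin}}\label{app:argmin}

In this subsection constants depend only on $s$. Let $F=U_f+\kappa$ on $Y$ and $F_I=\min_{Y\cap I}F$, with $\min\emptyset=\infty$. By \eqref{eq:local} there is a constant $b$ with the following property: changing all coordinates with $I(j)\subset I$ by at most $1$ changes $U_f$ by at most $b|I|^\tau$. Define
\[
\mathcal C_L=\{I\text{ dyadic of level at most }L:\ F_I\le\min F+b|I|^\tau\}.
\]

\begin{lem}[Few Near-Minimizers]\label{lem:few}
There is $\theta_0>0$ such that $\E(1+\theta_0)^{|\mathcal C_L|}\le C^L$ for all $L\ge1$, $Y$ and $\kappa$.
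\end{lem}
\begin{proof}
Expand $(1+\theta_0)^{|\mathcal C_L|}$ as a sum over subsets of $\mathcal C_L$, and group the subsets by their minimal elements. This gives
\begin{equation}\label{eq:anti}
\E(1+\theta_0)^{|\mathcal C_L|}\le1+\sum_{n\ge1}\theta_0^n\sum_{I_1<\dots<I_n}(1+\theta_0)^{|\mathcal T|}\Pr\{I_1,\dots,I_n\in\mathcal C_L\}.
\end{equation}
Here the $I_i$ are disjoint dyadic intervals of level at most $L$, listed from left to right, and $\mathcal T$ is the set of dyadic intervals containing at least one of them. Let $r_i$ and $y_i$ be the length and midpoint of $I_i$, and put
\[
\Delta_i=y_i-y_{i-1}\ge\tfrac12(r_{i-1}+r_i),\qquad\Theta=\prod_{i=2}^n\frac{r_i}{\Delta_i}.
\]

\emph{Step 1: the probability.} We may assume that each $I_i$ meets $Y$. Process the intervals in order of nondecreasing length, starting with $I_{i_0}$. For $i\ne i_0$, let $d_i$ be the distance from $y_i$ to the nearest earlier midpoint. The event in \eqref{eq:anti} implies $|F_{I_i}-F_{I_{i_0}}|\le br_i^\tau$.

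Suppose $d_i\ge4r_i$. Then there is $\varphi_i\in\Hc$ with $\norm{\varphi_i}_\Hc\le Cd_i^{-\tau}$ that has a primitive equal to $1$ on $I_i$ and to $0$ on all earlier intervals. To construct it, place a smooth bump of mass $\pm1$ in $\{d_i/4<|y-y_i|<d_i/2\}$ on each side of $y_i$ that contains an earlier interval.

These $\varphi_i$ are linearly independent. Decompose $f=f^\perp+\sum t_i\varphi_i$ with $f^\perp$ independent of the Gaussian vector $(t_i)$. The density of this vector is at most the square root of the Gram determinant of the $\varphi_i$, which is at most $\prod\norm{\varphi_i}_\Hc$ by Hadamard's inequality. Moreover, $F_{I_i}-F_{I_{i_0}}$ equals $t_i$ plus a function of $f^\perp$ and the earlier variables. Integrating the variables in reverse order bounds the probability by the product of $C(r_i/d_i)^\tau$ over these $i$. The indices with $d_i<4r_i$ can be included in the product at the cost of a factor $C^n$.

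Inserting a point into a gap of length $a+a'$ multiplies the product of the gaps by $aa'/(a+a')\le\min(a,a')$. Inserting it outside all earlier points multiplies that product by $d_i$. Hence $\prod_{i\ne i_0}d_i\ge\prod_{i\ge2}\Delta_i$. Since $r_1/r_{i_0}\le2^L$,
\begin{equation}\label{eq:prob}
\Pr\{I_1,\dots,I_n\in\mathcal C_L\}\le C^n2^{\tau L}\Theta^\tau .
\end{equation}

\emph{Step 2: the size of $\mathcal T$.} Suppose that $\mathcal T$ has $m_l$ intervals of level $l$, forming $k_l$ maximal runs of adjacent intervals. A run of $m$ intervals has at most $m/2+1$ parents. Therefore $m_{l-1}\le m_l/2+k_l+\#\{i:r_i=2^{1-l}\}$. Summing over $1\le l\le L+1$ gives $|\mathcal T|\le2n+2\sum_{l=1}^Lk_l$.

Let $I_i$ be the leftmost of our intervals in a run of level $l$, and suppose $i\ge2$. Then $I_{i-1}$ either has length at least $2^{1-l}$ or lies in a different run. In both cases $r_i\le2^{-l}\le\Delta_i$. For a given $i$ this holds for at most $\log_2(2\Delta_i/r_i)$ levels. The index $i=1$ accounts for at most one run per level. Thus
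\begin{equation}\label{eq:tree}
|\mathcal T|\le2L+4n+2\log_2(1/\Theta).
\end{equation}

\emph{Step 3: summation.} Take $1+\theta_0\le2^{1/8}$, and recall that $\tau\ge\frac32$ and $r_i/\Delta_i\le2$. By \eqref{eq:prob} and \eqref{eq:tree}, each term of the inner sum in \eqref{eq:anti} is at most
\[
C^{n+L}\Theta^{5/4}=C^{n+L}\Big(\frac{r_n}{r_1}\Big)^{1/8}\prod_{i=2}^n\frac{r_i^{9/8}r_{i-1}^{1/8}}{\Delta_i^{5/4}} .
\]
Fix $I_{i-1}$, of length $r$. The sum of $\Delta_i^{-5/4}$ over all admissible $I_i$ of length $r'$ is at most $C\max(r,r')^{-1/4}/r'$. So the sum of the $i$th factor over all $I_i$ is at most
\[
C\sum_{r'\text{ dyadic}}\big(\min(r,r')/\max(r,r')\big)^{1/8}\le C .
\]
Also $r_n/r_1\le2^L$, and there are fewer than $2^{L+1}$ choices of $I_1$. Hence \eqref{eq:anti} is at most $1+C^L\sum_{n\ge1}(C\theta_0)^n$. Choose $\theta_0$ small.
\end{proof}

To use Lemma~\ref{lem:few} we need to resample coordinates by bounded amounts.

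\begin{lem}[Bounded Resampling]\label{lem:gap}
There is an exchangeable pair $(g,g')$ of standard normal variables such that $|g-g'|\le1$ and $\Var\phi(g)\le C\,\E(\phi(g)-\phi(g'))^2$ for every square-integrable $\phi$.
\end{lem}
\begin{proof}
Let $p$ be the normal density. Use one Metropolis step: the pair has density $\frac12\min(p(x),p(y))$ on $|x-y|\le1$, and the remaining mass lies on the diagonal. We may assume $\int_{-1/2}^{1/2}\phi\,dx=0$.

Define $P\phi(x)=\E\phi(y)$, where $y$ is uniform on $[-\frac12,\frac12]$ if $|x|\le\frac12$, and otherwise $y=x-u\operatorname{sign}x$ with $u$ uniform on $[\frac14,\frac12]$. Then $P\phi=0$ on $[-\frac12,\frac12]$. Since $p(|y|+u)\le e^{-1/32}p(y)$, we have $\norm{P\phi}\le e^{-1/64}\norm\phi$ in $L^2(p)$. The variable $y$ has density at most $4$, and it satisfies $|x-y|\le1$ and $p(x)\le e^{1/8}p(y)$. Thus $\norm{\phi-P\phi}^2\le C\,\E(\phi(g)-\phi(g'))^2$. The triangle inequality completes the proof.
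\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:argmin}]
Let $A$ be a set of coordinates of level at most $L$. Resample them by Lemma~\ref{lem:gap}, each as its own block. That lemma is an inequality between positive semidefinite operators, so it tensorizes. With \eqref{eq:D} and $|\D\Phi|\le2^{|A|}$ we obtain
\begin{equation}\label{eq:piv}
\Q_\Phi(A\subset\supp\lambda)\le C^{|A|}\Pr\{\D\Phi\ne0\}.
\end{equation}

Fix the pairs $(g_j,g_j')$, and write $F^\omega=U_{f^\omega}+\kappa$ for $\omega\in\{0,1\}^A$. For a dyadic interval $I$, let $\underline F_I(\omega)$ be the minimum of $F_I^{\omega'}$ over all $\omega'$ that agree with $\omega$ outside $\{j:I(j)\subset I\}$. Call $j\in A$ \emph{idle} at $\omega$ if $\underline F_{I(j)}(\omega)>\min F^\omega$.

Suppose that we flip an idle coordinate $j$. The function $F^\omega$ changes only on $I(j)$, where it exceeds the old minimum both before and after the flip. So the minimum and the value of $\Phi$ are unchanged. The quantity $\underline F_I$ can change only if $I\subsetneq I(j)$. For such $I$ we have $\underline F_I\ge\underline F_{I(j)}>\min F^\omega$ before and after the flip. So the set of idle coordinates is also unchanged.

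If every $\omega$ has an idle coordinate, flipping the first one is therefore a sign-reversing involution that preserves $\Phi(f^\omega)$, and $\D\Phi=0$. If instead some $\omega$ has no idle coordinate, then by the choice of $b$ the input $f^\omega$ has $I(j)\in\mathcal C_L$ for all $j\in A$. Each $f^\omega$ has law $\rG$. A union bound over $\omega$ turns \eqref{eq:piv} into
\[
\Q_\Phi(A\subset\supp\lambda)\le C^{|A|}\Pr\{I(j)\in\mathcal C_L\text{ for all }j\in A\}.
\]
Multiplying by $\theta^{|A|}$ and summing over $A$ gives
\[
\Q_\Phi\big[(1+\theta)^{|S_L|}\big]\le\E(1+C\theta)^{(3s+2)|\mathcal C_L|}.
\]
For small $\theta$, Lemma~\ref{lem:few} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wave}}\label{app:wave}

Fix $x\in[0,1]$. Folding $\R$ onto $[0,1]$ in \eqref{eq:CH} gives
\[
\bar y(x,f)=\frac{\int_0^1h\,G\,e^{-U_f/2\nu}dy}{\int_0^1G\,e^{-U_f/2\nu}dy},\qquad G(y)=\sum_{z\in\pm y+2\mathbb Z}e^{-(x-z)^2/4\nu T}.
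\]
Here $h(y)$ is the mean of $z$ under the weights in this sum. The argument for \eqref{eq:bounded} shows that $0\le h\le1$.

Replace both integrals by Riemann sums over a uniform grid $Y$. Let $(\xi_y)_{y\in Y}$ be independent standard exponential variables, independent of $f$, and put $\kappa(y)=2\nu\log(\xi_y/G(y))$. Given $f$, the minimizer of $U_f+\kappa$ equals $y$ with probability proportional to $G(y)e^{-U_f(y)/2\nu}$. The quotient of Riemann sums is therefore an average over $\kappa$ of functions $\Phi$ as in Theorem~\ref{thm:argmin}.

The map $\Phi\mapsto\Q_\Phi[(1+\theta)^{|S_L|}]$ is a bounded nonnegative quadratic form on $L^2_\rG$, hence convex and continuous. So its bound $C^L$ passes to the average and then, by bounded convergence, to $\bar y(x,\cdot)$. Markov's inequality and integration over $x$ give
\[
\Q(|S_L|>k_0L)\le T^{-2}2^{-L}
\]
for a constant $k_0=k_0(s)$. By \eqref{eq:local}, the $a_j$ of level $l$ sum to at most $C2^{-l/2}$. Thus \eqref{eq:tail} gives
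\[
\sum_{\mathrm{level}(j)>L}\Q(\lambda_j\ge1)+\sum_j\Q(\lambda_j>2^L)\le C2^{-L/2}.
\]
Hence $\Q(\Lambda_L^c)\le C2^{-L/2}$. An element of $\Lambda_L$ is specified by at most $k_0L$ pairs $(j,\lambda_j)$, each with at most $C4^L$ possible values. Therefore $\log|\Lambda_L|\le CL^2$.\qed

\begin{rem}[Other Fluxes]
The same spaces work for entropy solutions of $u_t+\Psi(u)_x=0$ with odd $2$-periodic data, for every even $\Psi\in C^2$ with $\Psi''\ge1$. The Lax--Oleinik formula gives $u(x,T)=(\Psi')^{-1}((x-y^*)/T)$. Here $y^*\in[0,1]$ minimizes $U_f(y)+T\Psi^*((x-y)/T)$, is nondecreasing in $x$, and is unique for almost every $x$. So $u$ is a bounded limit of functions covered by Theorem~\ref{thm:argmin}. Its total variation on $[0,1]$ is at most $2/T$, which yields the first bound of Lemma~\ref{lem:reg} with another constant. The proof above uses nothing else.
\end{rem}

\subsection{Shocks and Mixed Differences}

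Both lower bounds rest on showing that a shock makes $\D K_\nu$ large. The constant $\ell\in(0,\frac14]$ below is fixed in the proof of Lemma~\ref{lem:typical}, and we set $A_0=18/\ell$.

\begin{defn}
Let $y_-,y_+\in[\frac14,\frac34]$ satisfy $y_+-y_-\ge\ell$. Put $W_\pm=[y_\pm-r,y_\pm+r]$ and $W=W_-\cup W_+$. An input $f$ has an \emph{$(r,\sigma)$-shock with feet $y_\pm$} if, for some $x_0\in[\frac14,\frac34]$,
\begin{equation}\label{eq:shock}
\pi_{x_0,f}(W_\pm)\ge e^{-\sigma/\nu}\quad\text{and}\quad\int_{\R\setminus W}e^{A_0\sigma(1+|y|)/\nu}d\pi_{x_0,f}\le1 .
\end{equation}
\end{defn}

\begin{lem}[A Shock Makes the Mixed Difference Large]\label{lem:pivot}
Let $m\ge1$, and let $f$ have an $(r,\sigma)$-shock with $r\le2^{-m-3}\ell$ and $\sigma\le c$. Suppose that the inputs $f^\omega=f^0+\sum_{i=1}^m\omega_iv_i$, $\omega\in\{0,1\}^m$, satisfy
\[
\norm{U_{f^\omega-f}}_\infty\le\sigma,\qquad\Big|\int_y^{y'}v_i\Big|\ge d\quad\text{for all }y\in W_-,\ y'\in W_+,\ i\le m .
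\]
If $d\le\sigma$ and $\nu\le cd/m$, then $\norm{\D K_\nu}_\Y^2\ge cd$.
\end{lem}
\begin{proof}
Each integral $\int_y^{y'}v_i$ has constant sign on $W_-\times W_+$. Replacing some $\omega_i$ by $1-\omega_i$, we may assume that all the signs are positive. Let
\[
\Gamma^\omega(x)=2\nu\log\frac{\pi_{x,f^\omega}(W_+)}{\pi_{x,f^\omega}(W_-)} .
\]
Then $\Gamma^\omega\le\Gamma^0-d$ for $\omega\ne0$, and $|\Gamma^0(x_0)|\le4\sigma$. The quantity $T\partial_x\Gamma^0$ is the difference of the conditional means of $y$ on $W_+$ and $W_-$, so it lies in $[\ell/2,1]$. Hence $X=\{x:d/3\le\Gamma^0(x)\le2d/3\}$ has length at least $Td/3$. It lies within $10T\sigma/\ell$ of $x_0$, and so in $[0,1]$.

Let $x\in X$. Before normalization, the density of $\pi_{x,f^\omega}$ with respect to $\pi_{x_0,f}$ is
\[
\exp\big(((x-x_0)y/T-U_{f^\omega-f}(y))/2\nu\big),
\]
whose logarithm has modulus at most $5\sigma(1+|y|)/(\ell\nu)$. By the first part of \eqref{eq:shock}, the normalizing constant is at least $e^{-11\sigma/(\ell\nu)}$. Since $\nu\le\sigma$, the second part of \eqref{eq:shock} gives
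\[
\int_{\R\setminus W}(1+|y|)\,d\pi_{x,f^\omega}\le e^{-\sigma/\nu}.
\]
Also $\Gamma^0(x)\ge d/3$, and $\Gamma^\omega(x)\le-d/3$ for $\omega\neq0$. Thus $\bar y(x,f^0)$ is within $r+2e^{-d/6\nu}$ of $y_+$, and every other $\bar y(x,f^\omega)$ is within that distance of $y_-$. The signs $(-1)^{|\omega|}$ sum to zero, so
\[
T|\D K_\nu(x)|\ge\ell-2^m(r+2e^{-d/6\nu})\ge\ell/2\qquad(x\in X).\qedhere
\]
\end{proof}

\begin{lem}[Typical Shocks]\label{lem:typical}
Let $\rho\in\{\rJ,\rG\}$, $r\le1$ and $3\nu\le\sigma\le cr^2$. With probability at least $c$, the input has an $(r,\sigma)$-shock, with feet that depend measurably on the input.
\end{lem}
\begin{proof}
\emph{Step 1: two competing regions.} Let $f_*=-2^{-1/2}\sin(j_0\pi y)$, where $j_0\ge8$ is a multiple of $4$ with $j_0\pi/\sqrt2>1/T$. With $z=y-\frac12$, and up to an additive constant,
\[
F_{1/2,f_*}=\frac{\cos(j_0\pi z)}{\sqrt2\,j_0\pi}+\frac{z^2}{2T}.
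\]
This function is even, and its minimizers form a compact subset of $\{0<|z|\le1/j_0\}$. Fix $\ell$ so that they lie in the interiors of $J_\pm=\frac12\pm[\frac\ell2,\frac14]$, and let $J=J_-\cup J_+$. Put
\[
\Gamma_f(x)=2\nu\log\frac{\pi_{x,f}(J_+)}{\pi_{x,f}(J_-)}.
\]
Its derivative lies in $[\ell/T,1/T]$, so it has a unique zero $x_0(f)\in\R$. By symmetry $x_0(f_*)=\frac12$.

For $x$ near $\frac12$ we have $F_{x,f_*}\ge\min F_{x,f_*}+c(1+|y|)$ outside $J$. By Laplace's method there are $b_0>0$ and a neighborhood $X\subset[\frac14,\frac34]$ of $\frac12$ such that $\int_{\R\setminus J}e^{2b_0(1+|y|)/\nu}d\pi_{x,f_*}\le\frac12$ for $x\in X$ and $\nu\le c$. Let $\mathcal O$ be the event $\norm{U_{f-f_*}}_\infty\le b_0$. On $\mathcal O$ we have $\pi_{x,f}\le e^{b_0/\nu}\pi_{x,f_*}$ and $|\Gamma_f-\Gamma_{f_*}|\le2b_0$. After decreasing $b_0$, it follows that on $\mathcal O$ the point $x_0=x_0(f)$ lies in $X$ and
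\begin{equation}\label{eq:J}
\int_{\R\setminus J}e^{b_0(1+|y|)/\nu}d\pi_{x_0,f}\le\tfrac12,\qquad\pi_{x_0,f}(J_\pm)\ge\tfrac14 .
\end{equation}
The event $\mathcal O$ has positive probability, because the spectral coordinates are independent, those of $f_*$ lie in their supports, and $\E\sum_ja_j|g_j|<\infty$.

\emph{Step 2: concentration within each region.} Let $\bar y_\pm(x)$ be the mean of $\pi_{x,f}$ conditioned on $J_\pm$. These are nondecreasing functions from $\R$ to $[0,1]$. Call $x$ \emph{steep} if $|\bar y_\pm(x')-\bar y_\pm(x)|>M_0|x'-x|$ for some $x'$ and some sign. By the weak-type maximal inequality, the steep points have Lebesgue measure at most $C/M_0$.

Let $\varphi$ be a smooth bump of mass $1$ supported between $J_-$ and $J_+$. Under $\rG$ write $f=f^\perp+t\varphi$, with $t$ Gaussian and independent of $f^\perp$. The steep set depends only on $f^\perp$, and $\Gamma_f=\Gamma_{f^\perp}-t$. So $x_0(f)$ is steep only if $t$ lies in the image of the steep set under the Lipschitz function $\Gamma_{f^\perp}$. This has probability at most $C/M_0$ under $\rG$, and by \eqref{eq:dom} also under $\rJ$. Fix $M_0$ so that, with probability at least $c$, $\mathcal O$ holds and $x_0$ is not steep.

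On this event put $y_\pm=\bar y_\pm(x_0)$. Under $\pi_{x_0,f}(\cdot\mid J_\pm)$, the logarithmic moment generating function of $y-y_\pm$ has derivative $\bar y_\pm(x_0+2\nu T\xi)-y_\pm$ at $\xi$. It is therefore at most $M_0\nu T\xi^2$. Chernoff's bound and $\sigma\le cr^2$ give
\[
\pi_{x_0,f}(\R\setminus W_\pm\mid J_\pm)\le2e^{-r^2/(4M_0\nu T)}\le2e^{-(2A_0+1)\sigma/\nu}.
\]
Together with \eqref{eq:J}, $A_0\sigma\le b_0$ and $\sigma\ge3\nu$, this implies \eqref{eq:shock}.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:spec}}\label{app:spec-low}

Let $n\ge C$ be an integer and $B=\{n+1,\dots,2n\}$. Put $r=1/(16\pi n)$ and $\sigma=2wn^{-s-1}$. Since $s\ge1$, we can fix a constant $w\in(0,1]$ so that $\sigma\le cr^2$ as in Lemma~\ref{lem:typical}. Assume $\nu\le cn^{-s-1}$. Then $f$ has an $(r,\sigma)$-shock with probability at least $c$.

Let $D_j=\cos j\pi y_+-\cos j\pi y_-$. The angles $2\pi y_\pm$ and $\pi(y_+\pm y_-)$ are bounded away from $2\pi\mathbb Z$, so $n^{-1}\sum_{j\in B}D_j^2=1+O(1/n)$. Since $D_j^2\le4$, at least $n/8$ indices $j\in B$ have $|D_j|\ge\frac12$. For these, $|\cos j\pi y'-\cos j\pi y|\ge\frac14$ on $W_-\times W_+$. The expected number of $j\in B$ with $|g_j|>R$ is at most $n/R^2$. So for a large constant $R$, with probability at least $c$, there is a shock and at least $n/16$ of these indices also satisfy $|g_j|\le R$. Call such indices good.

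Condition on such an $f$, and replace two good coordinates by independent copies. The density of $g_j$ is at least $c$ on $[-R-1,R+1]$ when $n\ge C$. Hence, with probability at least $c$, both increments have modulus between $w/2$ and $w$. Lemma~\ref{lem:pivot} then applies with $m=2$, $f^0=f$ and $d=w/(8\pi(2n)^{s+1})$.

Let $Z(\lambda)=|B\cap\supp\lambda|$. Summing \eqref{eq:D} over pairs of distinct coordinates in $B$, and using \eqref{eq:tail} for single coordinates, gives
\[
\Q[Z^2]\ge c\,n^{2}n^{-s-1},\qquad\Q[Z]\le C\,n\,n^{-s-1}.
\]
Since $Z\le n$, we have $\Q[Z^2]\le\beta n\Q[Z]+n^2\Q(Z>\beta n)$ for every $\beta>0$. A small constant $\beta$ gives $\Q(Z>\beta n)\ge cn^{-s-1}$. By Lemma~\ref{lem:coef}, each multi-index with $Z>\beta n$ has mass at most $T^{-2}e^{-c_1n}$ for a constant $c_1>0$. Thus every $\Lambda$ with $|\Lambda|\le e^{c_1n/2}$ has $\Q(\Lambda^c)\ge cn^{-s-1}$. The choice $n=\lfloor c(\epsilon^2+\nu)^{-1/(s+1)}\rfloor$ proves \eqref{eq:spec-low}.\qed

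\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

Fix an encoding $(e_j)$; all constants below are independent of it. Let $y_-=\frac14$ and $n_j(y)=\int_{y_-}^ye_j$. We first choose a second foot for which this sequence is not sparse. We then show that a shock with these feet is not too unlikely.

\begin{lem}[No Encoding Makes All Interval Integrals Sparse]\label{lem:sparse}
For every $m\ge1$ there are $y_+\in[\frac12,\frac34]$ and disjoint finite sets $A_1,\dots,A_m$ such that $\sum_{j\in A_i}n_j(y_+)^2\ge e^{-Cm}$ for each $i$.
\end{lem}
\begin{proof}
Let $E_j$ be the set of $y\in[\frac12,\frac34]$ for which $|n_j(y)|$ is among the $m$ largest entries, with ties broken by index. Then $\sum_j|E_j|\le m$. Let $\delta$ be the supremum over these $y$ of the $\ell^2$ norm of the remaining entries. We claim that $\delta\ge e^{-Cm}$.

Fix a smooth nonzero $\zeta$ supported in $(\frac12,\frac34)$ with $0\le\zeta\le1$, and let $\psi_j=\zeta n_j$. Norms in this proof are taken in $L^2(\R)$. We have $\norm{\psi_j^{(s+1)}}\le C$, and the numbers $\varrho_j=\norm{\psi_j\mathbf 1_{E_j^c}}$ satisfy $\sum_j\varrho_j^2\le\delta^2$. The projection $\Pi_R$ onto frequencies $|\xi|\le R$ satisfies
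\[
\norm{\psi_j-\Pi_R\psi_j}\le CR^{-s-1},\qquad\norm{\Pi_R\psi_j}_\infty\le\sqrt R\,\norm{\psi_j}.
\]
Taking $R=1/(4|E_j|)$ gives $\norm{\psi_j}\le\varrho_j+\frac12\norm{\psi_j}+C|E_j|^{s+1}$, which also holds if $|E_j|=0$. Hence, for every $R$,
\begin{equation}\label{eq:hf}
\norm{\psi_j-\Pi_R\psi_j}\le2\varrho_j+C\min(|E_j|,1/R)^{s+1}.
\end{equation}

By Parseval's identity, $\sum_j(\int\psi_j\cos\xi y\,dy)^2$ is the squared norm of the functional
\[
v\mapsto\int\zeta(y)\cos(\xi y)\Big(\int_{y_-}^yv\Big)dy
\]
on $\Hc$. Testing with $v=(\zeta\cos\xi y)'$ shows that it is at least $c\,\xi^{-2s-2}$ for $\xi\ge1$. Integrating over $\xi>R\ge1$ gives $\sum_j\norm{\psi_j-\Pi_R\psi_j}^2\ge cR^{-2s-1}$. With \eqref{eq:hf} this yields
\[
c\le\sum_jR^{-1}\min(R|E_j|,1)^{2s+2}\qquad\text{whenever }R\ge1\text{ and }\delta^2R^{2s+1}\le c .
\]
Summed over all dyadic $R$, the right side is at most $C\sum_j|E_j|\le Cm$. So at most $Cm$ dyadic values of $R$ are admissible, which proves the claim.

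Choose $y_+$ at which the remaining entries have norm at least $\delta/2$, and let $\delta'=\delta/(4\sqrt m)$. If $m$ entries have modulus at least $\delta'$, use singletons. Otherwise the entries of modulus below $\delta'$ have squares summing to at least $4m\delta'^2$. Group them greedily into $m$ finite sets with sums of squares in $[\delta'^2,2\delta'^2]$.
\end{proof}

\begin{lem}[Shocks with Prescribed Feet]\label{lem:prescribed}
Let $y_-=\frac14$, $y_+\in[\frac12,\frac34]$, $r\le c$, $\sigma=r^{s+1}$ and $\nu\le\sigma^2$. With $\rG$-probability at least $r^C$, the input has an $(r,\sigma)$-shock with feet $y_\pm$.
\end{lem}
\begin{proof}
Let $q(y)=\prod_\pm((y-y_\pm)^2+\sigma^2)^{\tau/2}$. On $[0,1]$ this is comparable to $(\sigma+\operatorname{dist}(y,\{y_\pm\}))^\tau$, and $\norm q^2_{H^{s+1}}\le C\log(1/\sigma)$. Consider the following symmetric convex events:
\begin{itemize}
\item $|U_f(y_+)-U_f(y_-)|\le\sigma^\tau$, and $|U_f^{(k)}(y_\pm)|\le\sigma^\tau$ for each sign and each $1\le k\le s$;
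\item for each sign and each dyadic $h\in[\sigma,2]$, the function $U_f$ differs from its Taylor polynomial of degree $s$ at $y_\pm$ by at most $Ch^\tau$ on $|y-y_\pm|\le h$.
\end{itemize}
Each of the $2s+1$ events of the first kind has probability at least $c\sigma^\tau$. Since $\E|U_f^{(s)}(y)-U_f^{(s)}(y')|^2\le C|y-y'|$, the integral form of the Taylor remainder and Markov's inequality give probability at least $\frac12$ to each event of the second kind.

The Gaussian correlation inequality \cite{Roy14} states that, under a centered Gaussian measure, an intersection of symmetric convex events has probability at least the product of their probabilities. Hence, for a constant $M_1$, the symmetric event
\[
\mathcal E=\{|U_f-U_f(y_-)|\le M_1q\text{ on }[0,1]\}
\]
has probability at least $\sigma^C$.

Take a smooth cutoff $0\le\chi\le1$ supported in $(0,1)$ and equal to $1$ on $[\frac18,\frac78]$. Let $\varphi$ be the derivative of
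\[
\chi\cdot\big(2M_1q-(y-\tfrac12)^2/2T\big)+(1-\chi)\,2M_1\max_{[0,1]}q .
\]
Then $\varphi\in\Hc$ and $\norm\varphi_\Hc^2\le C\log(1/\sigma)$. The Cameron--Martin formula and the symmetry of $\mathcal E$ give
\[
\rG(\mathcal E+\varphi)\ge e^{-\norm\varphi_\Hc^2/2}\rG(\mathcal E)\ge r^C .
\]

Let $f\in\mathcal E+\varphi$ and $F=F_{1/2,f}$. After adding a constant to $F$, we have $F\ge M_1q$ on $[0,1]$ and $F\le3M_1q$ on $[\frac18,\frac78]$. If $y\notin[0,1]$ folds onto $y'\in[0,1]$, then
\[
F(y)=F(y')+\big((y-\tfrac12)^2-(y'-\tfrac12)^2\big)/2T\ge c(1+|y|).
\]
Indeed both terms are nonnegative, the first is at least $c$ if $y'\notin[\frac18,\frac78]$, and the second is at least $c$ otherwise and grows quadratically.

In summary, $F\ge0$ everywhere, $F\ge cr^\tau(1+|y|)$ outside $W$, and $F\le C\sigma^\tau\le\sigma$ within distance $\sigma$ of $y_\pm$. Since $\nu\le\sigma^2$ and $r$ is small,
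\[
\int_{W_\pm}e^{-F/2\nu}dy\ge\sigma e^{-\sigma/2\nu}\ge e^{-\sigma/\nu},\qquad\int_\R e^{-F/2\nu}dy\le1 .
\]
This gives the first part of \eqref{eq:shock} with $x_0=\frac12$. The integral in the second part is at most
\[
e^{\sigma/\nu}\int_\R\exp\big((A_0\sigma-cr^\tau)(1+|y|)/\nu\big)dy,
\]
which is at most $1$ because $\sigma=r^{\tau+1/2}$ and $r$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $m\ge C$. Take $y_+$ and $A_1,\dots,A_m$ from Lemma~\ref{lem:sparse}, so that $\sum_{j\in A_i}n_j(y_+)^2\ge\delta^2$ with $\delta=e^{-Cm}$. Set
\[
r=\min\Big(2^{-m-3}\ell,\ \frac{\delta^2}{256m^4}\Big),\qquad\sigma=r^{s+1},\qquad\sqrt t=\frac\sigma{2m^2},\qquad d=\frac{\sqrt t\,\delta}{8m}.
\]
These numbers are all at least $e^{-Cm}$, and $t\le e^{-m}$. Assume $\nu\le\min(\sigma^2,cd/m)$.

Let $f=\sum_jz_je_j$ have law $\rG$, and let the $z_j'$ be further independent standard normal variables. On the sets $A_i$ put
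\[
g_j=\sqrt{1-t/2}\,z_j+\sqrt{t/2}\,z_j',\qquad g_j'=\sqrt{1-t/2}\,z_j-\sqrt{t/2}\,z_j',
\]
and elsewhere put $g_j=z_j$. These Gaussian pairs have correlation $1-t$. Let $Z_i=\sum_{j\in A_i}z_je_j$ and $Z_i'=\sum_{j\in A_i}z'_je_j$. Each is a centered Gaussian element of $\mathcal X$ with second moment at most $\E\norm f^2_{\mathcal X}\le1$. So each has norm above $m$ with probability at most $2e^{-m^2/4}$.

By Lemma~\ref{lem:prescribed}, with probability at least $e^{-Cm}$ the input $f$ has an $(r,\sigma)$-shock with feet $y_\pm$ and all $\norm{Z_i}_{\mathcal X}\le m$. Independently, with probability at least $\frac12$, every $i$ satisfies
\[
\norm{Z'_i}_{\mathcal X}\le m,\qquad\Big|\int_{y_-}^{y_+}Z_i'\Big|\ge\frac\delta{4m}.
\]
On both events, $\norm{U_{f^\omega-f}}_\infty\le2m^2\sqrt t=\sigma$. By the Cauchy--Schwarz inequality, the increments $v_i=-\sqrt{2t}\,Z_i'$ satisfy
\[
\Big|\int_y^{y'}v_i\Big|\ge\sqrt{2t}\Big(\frac\delta{4m}-2m\sqrt r\Big)\ge d\qquad\text{on }W_-\times W_+ .
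\]
Write $|\lambda|_i=\sum_{j\in A_i}\lambda_j$. Lemma~\ref{lem:pivot} and \eqref{eq:D} now give
\begin{equation}\label{eq:many}
\Q\Big[\prod_{i=1}^m\big(1-(1-t)^{|\lambda|_i}\big)\Big]\ge e^{-C_1m}
\end{equation}
for a constant $C_1$.

Let $\mathcal G$ be the set of $\lambda$ such that $|\lambda|_i>t^{-1/2}$ for at least $m/2$ values of $i$. Outside $\mathcal G$ the product in \eqref{eq:many} is at most $t^{m/4}\le e^{-m^2/4}$, and $\Q$ has total mass at most $T^{-2}$. So $\Q(\mathcal G)\ge\frac12e^{-C_1m}$.

For $\lambda\in\mathcal G$ we have $\prod_j(1+\lambda_j)\ge\prod_i(1+|\lambda|_i)\ge e^{m^2/4}$. Lemma~\ref{lem:coef} then gives $\Q(\{\lambda\})\le T^{-2}e^{-c_2m^2}$ for a constant $c_2>0$. Hence every $\Lambda$ with $|\Lambda|\le e^{c_2m^2/2}$ has $\Q(\Lambda^c)\ge\frac14e^{-C_1m}$.

Finally take $m=\lfloor c\log(1/(\epsilon+\nu))\rfloor$ with $c$ small. The assumption on $\nu$ then holds, and $\frac14e^{-C_1m}>\epsilon^2$. This proves the lower bound. The last assertion of the theorem follows by combining it with Theorem~\ref{thm:wave}.
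\end{proof}

\end{document}
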